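\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\nn}[1]{\left\lVert #1\right\rVert_{L^2}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Est}{\mathsf{Est}}

\title{Escaping Saddle-Points at the Optimal Deterministic Rates\\ under the Strong Growth Condition}
\author{Claude}
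\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many stochastic oracle calls are needed to find an $\ep$-local-minimizer of a nonconvex function under the strong growth condition. Roy, Balasubramanian, Ghadimi and Mohapatra gave the bounds $\tO(\ep^{-2})$, $\tO(\ep^{-5/2})$ and $\tO(d^{3/2}\ep^{-9/2})$ for first-, second- and zeroth-order oracles. They suggested that reaching the deterministic second-order rate would take a further interpolation assumption on the Hessians. We show that ordinary smoothness of the sampled losses suffices. If the sampled Hessians are Lipschitz in mean square, then $\tO(\rho\ep^{-3/2})$ second-order calls find an $\ep$-local-minimizer with high probability, where $\rho$ is the growth constant. This is optimal up to logarithmic factors. The main tool is a linear-system solver that needs only polylogarithmically many noisy copies of a matrix, even when their average is not a spectral approximation of it. Under the same assumptions, we improve the first-order bound to $\tO(\rho\ep^{-7/4})$ and the two-point zeroth-order bound to $\tO(\rho d\ep^{-7/4})$. If only the objective is smooth, our first-order bound is $\tO(\rho\ep^{-7/4}+\rho d\ep^{-3/2})$. No light-tail assumption is used.
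\end{abstract}

\section{Introduction}
A model with enough parameters can fit all of its training examples at once. The noise in a sampled gradient then shrinks together with the true gradient, and one may hope that stochastic methods run as fast as deterministic ones. For nonconvex losses, the relevant target is an approximate local minimizer, since a point with a small gradient may be a saddle-point. With exact derivatives, such a point can be found with $\tO(\ep^{-7/4})$ first-order calls \cite{agarwal,carmon18,jin18} or $\cO(\ep^{-3/2})$ second-order calls \cite{np}. The second rate is optimal \cite{cdhs}, and the first was recently shown to be optimal among deterministic algorithms \cite{zhou}.

We ask whether these rates survive in the stochastic problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \big\{f(x):=\E_\xi[F(x,\xi)]\big\}
\end{equation}
under the strong growth condition (SGC), $\E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$. The closest earlier work is that of Roy, Balasubramanian, Ghadimi and Mohapatra \cite{roy}, whose bounds are, to our knowledge, still the best published ones for this problem. For perturbed stochastic gradient descent, their Theorem 3.1 gives $\tO(\ep^{-2})$ first-order calls and $\tO(d^{3/2}\ep^{-9/2})$ zeroth-order calls under sub-Gaussian noise. We obtain $\tO(\ep^{-7/4})$ and $\tO(d\ep^{-7/4})$, using second moments only (Theorem~\ref{th:first}).

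The larger gap is in the second-order setting. For the stochastic cubic-regularized Newton method, \cite[Theorem 4.1]{roy} gives $\cO(\ep^{-5/2})$ calls. Closing the gap to $\ep^{-3/2}$ is left open there, with the suggestion that it requires an interpolation-like assumption on the Hessians. We attain $\tO(\ep^{-3/2})$ (Theorem~\ref{th:second}) and prove a matching lower bound that includes the dependence on $\rho$ (Theorem~\ref{th:lower}). The upper bound has two main ingredients. First, SGC and smoothness of the samples already imply a growth condition for Hessian-vector products (Lemma~\ref{lm:growth}). This condition controls one vector at a time, and it is too weak to make a small minibatch Hessian a spectral approximation (Remark~\ref{rm:example}). Second, a telescoping product of resolvents of independent minibatch Hessians nevertheless solves the Newton system (Lemma~\ref{lm:ladder}). Table~\ref{tab} lists the results.

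Our condition on the samples, Assumption~\ref{as:sample}, is a weakening of the almost-sure Lipschitz Hessian condition in \cite[Assumption 2.3]{roy}. Our zeroth-order result therefore needs less than \cite[Theorem 3.1(b)]{roy}. The first- and second-order theorems of \cite{roy}, however, are stated with smoothness imposed on $f$ alone. Under that hypothesis we prove the first-order bound $\tO(\ep^{-7/4}+d\ep^{-3/2})$. It improves on $\ep^{-2}$ when $d\ll\ep^{-1/2}$, and on $\ep^{-5/2}$ when $d\ll\ep^{-1}$. We do not claim dimension-free rates without Assumption~\ref{as:sample}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Oracle & Roy et al.\ \cite{roy} & \textbf{This paper} & Exact derivatives\\ \hline
First-order & $\tO(\ep^{-2})$ & $\tO(\ep^{-7/4})$ & $\tO(\ep^{-7/4})$\\
First-order, only $f$ smooth & $\tO(\ep^{-2})$ & $\tO(\ep^{-7/4}+d\ep^{-3/2})$ & $\tO(\ep^{-7/4})$\\
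Second-order & $\cO(\ep^{-5/2})$ & $\tilde\Theta(\ep^{-3/2})$ & $\Theta(\ep^{-3/2})$\\ \hline
Zeroth-order, gradient type & $\tO(d^{3/2}\ep^{-9/2})$ & $\tO(d\ep^{-7/4})$ & \\
Zeroth-order, Newton type & $\tO(d^{4}\ep^{-5/2})$ & $\tO(d^2\ep^{-3/2})$ & \\ \hline
\end{tabular}
\caption{Calls needed to find an $\ep$-local-minimizer under SGC, with $\rho$, the smoothness constants and the initial gap held fixed. All our bounds except the second use Assumption~\ref{as:sample}. Both gradient-type zeroth-order methods evaluate each sample at two points. In the last row, \cite{roy} uses three points per sample and we use $\cO(d^2)$; every evaluation is counted.}
\label{tab}
\end{table}

\medskip
\noindent\textbf{More Related Works.}
Growth conditions were used to analyze stochastic gradient descent in \cite{schmidt,vaswani}. Acceleration under SGC is known for convex problems \cite{vaswani,gupta,mishkin}, and our Lemma~\ref{lm:agd} is a variant of those analyses that allows bias. Subsampled Newton methods under interpolation were studied for convex losses in \cite{meng}. If SGC is replaced by bounded noise, stochastic cubic regularization needs $\tO(\ep^{-7/2})$ calls \cite{trip}. The optimal second-order rate is then $\ep^{-3}$ \cite{arjevani}, even when the samples have Lipschitz Hessians and may be reused \cite{chen}. Smoothness of the samples alone thus does not explain our rates. For exact gradients, \cite{hermant} analyzes momentum without safeguards, and \cite{adil} trades gradient calls against Hessians that are accurate in operator norm.

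Several parts of our outer method are borrowed. Alternating between negative curvature and nearly convex subproblems follows \cite{carmon18}. Regularizing a Newton step by the square root of the gradient norm appears in \cite{mishchenko,gratton}. We search for negative curvature by shift-and-invert power iteration \cite{garber}, and analyze the search by coupling two runs as in \cite{jin17,jin21}. Geometric chains of regularization parameters are familiar from spectral sparsification \cite{kapralov}. Those chains maintain a spectral approximation while the parameter decreases. Ours increases an imaginary shift and needs no spectral approximation.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\nn{X}=(\E\|X\|^2)^{1/2}$, and $e_1,\dots,e_d$ for the standard basis. The constants in the following assumptions are known to the algorithm.

\begin{assumption}[Smooth objective]\label{as:f}
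The gradient of $f$ is $L_G$-Lipschitz, its Hessian is $L_H$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[SGC \cite{vaswani}]\label{as:sgc}
There is $\rho\ge1$ such that $\E\nabla F(x,\xi)=\nabla f(x)$ and $\E\|\nabla F(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2$ for all $x$.
\end{assumption}

\begin{assumption}[Smooth samples]\label{as:sample}
Almost surely $F(\cdot,\xi)$ is twice continuously differentiable, and for all $x,y,v\in\R^d$,
\begin{equation}\label{eq:ms}
\nn{(\nabla^2F(x,\xi)-\nabla^2F(y,\xi))v}\le\sqrt\rho\,L_H\|x-y\|\,\|v\|.
\end{equation}
\end{assumption}

Assumption~\ref{as:sample} holds whenever $\nabla^2F(\cdot,\xi)$ is almost surely $L_H$-Lipschitz; the factor $\sqrt\rho$ only weakens it. It does not restrict the size of the Hessian noise. For example, every random quadratic satisfies it.

Each oracle query draws a fresh independent sample $\xi$. The \emph{first-order oracle} returns $\nabla F(x,\xi)$ at one chosen point, and the \emph{second-order oracle} also returns $\nabla^2F(x,\xi)$. The \emph{zeroth-order oracle} returns $F(\cdot,\xi)$ at several chosen points, and each value counts as one call.

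\begin{definition}[$\ep$-Local-Minimizer]
A point $x$ is an $\ep$-local-minimizer if $\|\nabla f(x)\|\le\ep$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{L_H\ep}$.
\end{definition}

The curvature threshold in \cite[Definition 2.1]{roy} is $-L_H\sqrt\ep$. Replacing $\ep$ by $\ep\min\{1,L_H\}$ covers that convention. Given $\ep>0$ and a failure probability $\delta\in(0,1)$, put
\begin{equation}\label{eq:par1}
\lambda=\sqrt{L_H\ep},\qquad \kappa=1+\frac{L_G}{\lambda},\qquad N=1+\frac{\Delta\sqrt{L_H}}{\ep^{3/2}},\qquad \iota=\Big\lceil C_*\log\frac{2dN\kappa}{\delta}\Big\rceil,
\end{equation}
where $C_*$ is a sufficiently large absolute constant. In our results, $\tO$ hides a fixed power of $\iota$. The following lemma transfers SGC from gradients to Hessians.

\begin{lemma}\label{lm:growth}
Under Assumptions~\ref{as:f}--\ref{as:sample}, for all $x,v\in\R^d$ we have $\E\nabla^2F(x,\xi)=\nabla^2f(x)$ and
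\begin{equation}\label{eq:growth}
\nn{\nabla^2F(x,\xi)v}\le\sqrt\rho\,\Big(\|\nabla^2f(x)v\|+\sqrt{8L_H\|\nabla f(x)\|}\,\|v\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\|v\|=1$ and $t>0$. Integrating \eqref{eq:ms} along a segment gives
\[
\nn{\nabla F(x+tv,\xi)-\nabla F(x,\xi)-t\nabla^2F(x,\xi)v}\le\sqrt\rho\,L_Ht^2/2 .
\]
Dividing by $t$, taking expectations and letting $t\to0$ proves unbiasedness. Applying SGC at both $x$ and $x+tv$, we also get
\begin{align*}
t\nn{\nabla^2F(x,\xi)v}&\le\sqrt\rho\,\big(\|\nabla f(x+tv)\|+\|\nabla f(x)\|+L_Ht^2/2\big)\\
&\le\sqrt\rho\,\big(t\|\nabla^2f(x)v\|+2\|\nabla f(x)\|+L_Ht^2\big).
\end{align*}
Divide by $t$ and take the infimum over $t>0$.
\end{proof}

\begin{remark}
When $\|\nabla f(x)\|\approx\ep$, the last term of \eqref{eq:growth} has the size of the curvature tolerance $\lambda$. The Hessian noise is therefore purely multiplicative relative to a Hessian regularized at that level. Both of our methods rest on this fact.
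\end{remark}

\section{Accelerated Stochastic Gradient Method}\label{sec:first}
All our upper bounds use one outer method, Algorithm~\ref{alg:outer}. It calls a subroutine $\Solve(x,\mu,b)$ that approximately solves
\[
(\nabla^2f(x)+\mu I)s=b-\nabla f(x).
\]
Taking $b=0$ gives a regularized Newton step. Feeding the output back as the next right-hand side gives a power iteration, which finds negative curvature. The right value of $\mu$ is unknown, so we try a geometric grid and test each candidate step with gradient estimates. Set
\begin{equation}\label{eq:par2}
\eta=\iota^{-2},\qquad \ep_0=\eta^3\ep,\qquad \tau=\frac{\eta^2}{\sqrt d},\qquad \beta=\frac{\tau\ep_0}{\kappa},\qquad D=\frac{\eta^7\ep^{3/2}}{\sqrt{L_H}}.
\end{equation}
A \emph{gradient sample} at $x$ and its growth constant $\bar\rho$ are defined by
\begin{align*}
&\nabla F(x,\xi), &&\bar\rho=\rho, \tag*{(First-order)}\\
&d\,\frac{F(x+\nu e_j,\xi)-F(x-\nu e_j,\xi)}{2\nu}\,e_j, &&\bar\rho=\rho d, \tag*{(Zeroth-order)}
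\end{align*}
where $j$ is uniform on $\{1,\dots,d\}$ and $\nu^2=\beta/(d\sqrt\rho L_H)$. The routine $\Est(x)$ is the median-of-means estimator \cite{hsu}. It forms $\iota$ averages of $\lceil36\bar\rho/\eta^2\rceil$ gradient samples each. Among these averages, it returns one that is the center of a smallest ball containing more than half of them.

\begin{algorithm}[t]
\caption{Outer method}\label{alg:outer}
\textbf{Input:} $x_0$ and a routine $\Solve$. Set $x=x_0$ and $\hat g=\Est(x)$.\\
\textbf{Repeat} the following phase at most $\lceil\iota^{15}N\rceil$ times, and then return $x$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Set $G=2(\|\hat g\|+\ep_0)$ and $\mu_j=2^j\sqrt{L_HG/\eta^3}$ for $j=0,\dots,\iota$.
\item For each $\mu\in\{\mu_0,\dots,\mu_\iota\}$, make $\iota$ independent trials of each of two kinds.
\begin{itemize}[noitemsep]
\item \emph{Newton trial.} The candidate is $s=\Solve(x,\mu,0)$.
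\item \emph{Curvature trial.} Let $B=\eta^2\mu^2/L_H$. Draw $b_0$ uniformly from the sphere of radius $\eta B$, and iterate $b_{k+1}=\mu\,\Solve(x,\mu,b_k)$. Stop at the first $k\le\iota$ with $\|b_k\|>B$; the candidate is $s=b_k/\mu$. If there is no such $k$, there is no candidate.
\end{itemize}
\item For each candidate $s$, compute $\hat g^+=\Est(x+s)$, $G^+=2(\|\hat g^+\|+\ep_0)$ and
\[
U=\tfrac12\langle\hat g+\hat g^+,s\rangle+\tfrac\eta2(G+G^+)\|s\|+\tfrac{L_H}{12}\|s\|^3 .
\]
The candidate \emph{passes} if (i) $U\le-D$, or (ii) $U\le0$ and $G^+\le G/2$.
\item If no candidate passes, \textbf{return} $x$. Otherwise pick one that does, and set $(x,\hat g)\leftarrow(x+s,\hat g^+)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Solve(x,\mu,b)$ by accelerated stochastic gradient steps}\label{alg:agd}
\textbf{Set} $h=1/(2(L_G+\mu))$, $\theta=\sqrt{h\mu/2}$, $T=\lceil\iota/\theta\rceil$ and $v_0=z_0=0$.\\
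\textbf{For} $t=0,\dots,2T-1$, update
\begin{equation}\label{eq:agd}
y_t=\frac{v_t+\theta z_t}{1+\theta},\qquad v_{t+1}=y_t-hq_t,\qquad z_{t+1}=(1-\theta)z_t+\theta y_t-\frac{2\theta}{\mu}q_t,
\end{equation}
where $q_t=g_t+\mu y_t-b$, and $g_t$ is the average of $n_1$ fresh gradient samples at $x+y_t$.\\
\textbf{Return} $\bar y=\frac1T\sum_{t=T}^{2T-1}y_t$.
\end{algorithm}

In this section, $\Solve$ is Nesterov's accelerated method \cite{nesterov} applied to a regularized subproblem (Algorithm~\ref{alg:agd}).

\begin{theorem}\label{th:first}
Let Assumptions~\ref{as:f} and \ref{as:sgc} hold. In each of the following cases, Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:agd} returns an $\ep$-local-minimizer with probability at least $1-\delta$.
\begin{enumerate}[label=\alph*),noitemsep]
\item In the first-order setting, under Assumption~\ref{as:sample} and with $n_1=\lceil\bar\rho/\eta^2\rceil$, it makes $\tO(\rho N\sqrt\kappa)$ oracle calls.
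\item In the zeroth-order setting, under Assumption~\ref{as:sample} and with $n_1=\lceil\bar\rho/\eta^2\rceil$, it makes $\tO(\rho dN\sqrt\kappa)$ oracle calls, two per sample.
\item In the first-order setting, without Assumption~\ref{as:sample} and with $n_1=\lceil\rho(\eta^{-2}+\theta\tau^{-2})\rceil$, it makes $\tO(\rho N(\sqrt\kappa+d))$ oracle calls.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\ep\le\min\{L_G^2/L_H,\Delta^{2/3}L_H^{1/3}\}$, the bound in part a) reads
\[
\tO\big(\rho\,\Delta L_G^{1/2}L_H^{1/4}\ep^{-7/4}\big),
\]
which is $\rho$ times the accelerated rate for exact gradients. Each sample is evaluated at a single point, and the batch sizes are $\tO(\rho)$.
\end{remark}

\begin{remark}
The guarantee concerns the returned point, whereas that of \cite[Theorem 3.1]{roy} concerns half of the iterates. On the other hand, \cite{roy} analyzes much simpler algorithms. We have not optimized our logarithmic factors, and they are large.
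\end{remark}

\section{Stochastic Newton Method with a Chain of Resolvents}\label{sec:second}
Algorithm~\ref{alg:outer} calls $\Solve$ only $\tO(\ep^{-3/2})$ times. To reach the deterministic second-order rate, we must therefore solve each linear system with polylogarithmically many sampled Hessians. Let $A=\nabla^2f(x)+\mu I$, $\alpha_k=2^k\alpha_0$ and $\im=\sqrt{-1}$. We use the telescoping identity
\begin{equation}\label{eq:telescope}
(A+\im\alpha_0I)^{-1}=(A+\im\alpha_KI)^{-1}\prod_{k=0}^{K-1}\Big(I+\im\alpha_k(A+\im\alpha_kI)^{-1}\Big).
\end{equation}
For small $\alpha_0$ the left side is close to $A^{-1}$, and for large $\alpha_K$ the first factor on the right is close to a scalar. Algorithm~\ref{alg:ladder} replaces $A$ in each remaining factor by an independent minibatch estimate, and applies the factors in order of increasing shift. The imaginary shifts keep every factor bounded, even when the estimates are indefinite.

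A \emph{Hessian sample} at $x$ is $\nabla^2F(x,\xi)$ in the second-order setting, where gradient samples are as in the first-order setting. In the zeroth-order setting, it is the symmetric matrix with $(j,k)$ entry
\[
\frac{F(x+\nu'e_j+\nu'e_k,\xi)-F(x+\nu'e_j,\xi)-F(x+\nu'e_k,\xi)+F(x,\xi)}{\nu'^2},\qquad \nu'=\frac{\eta\lambda}{8\iota d\sqrt\rho L_H}.
\]

\begin{algorithm}[t]
\caption{$\Solve(x,\mu,b)$ by a chain of resolvents}\label{alg:ladder}
\textbf{Set} $n_1=\lceil\bar\rho/\eta^2\rceil$, $n_2=\lceil16\rho\iota^2/\eta^2\rceil$ and $\alpha_k=2^k\eta\mu$.\\
\textbf{Set} $w_0=b-\tilde g$, where $\tilde g$ is the average of $n_1$ gradient samples at $x$.\\
\textbf{For} $k=0,\dots,\iota-1$, let $A_k$ be $\mu I$ plus the average of $n_2$ fresh Hessian samples at $x$, and update
\begin{equation}\label{eq:ladder}
w_{k+1}=w_k+\im\alpha_k(A_k+\im\alpha_kI)^{-1}w_k .
\end{equation}
\textbf{Return} $\operatorname{Re}\big(w_\iota/(\im\alpha_\iota)\big)$.
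\end{algorithm}

\begin{theorem}\label{th:second}
Under Assumptions~\ref{as:f}--\ref{as:sample}, Algorithm~\ref{alg:outer} with Algorithm~\ref{alg:ladder} returns an $\ep$-local-minimizer with probability at least $1-\delta$.
\begin{enumerate}[label=\alph*),noitemsep]
\item In the second-order setting, the total number of sampled gradients and Hessians is
\[
\tO(\rho N)=\tO\Big(\rho+\frac{\rho\,\Delta\sqrt{L_H}}{\ep^{3/2}}\Big).
\]
\item In the zeroth-order setting, the number of oracle calls is $\tO(\rho d^2N)$.
\end{enumerate}
\end{theorem}

Part a) cannot be improved by more than logarithmic factors.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $\rho\ge1$, $L_G\ge C\sqrt{L_H\ep}$ and $\Delta\sqrt{L_H}\ep^{-3/2}\ge C$. Suppose a randomized algorithm makes at most $n$ second-order calls and, on every instance satisfying Assumptions~\ref{as:f}--\ref{as:sample}, returns an $\ep$-local-minimizer with probability at least $3/4$. Then
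\[
n\ge c\,\rho\,\Delta\sqrt{L_H}\,\ep^{-3/2}.
\]
Instances of dimension polynomial in $N$ suffice for this bound.
\end{theorem}

\begin{remark}\label{rm:example}
A single small minibatch does not approximate the Hessian spectrally under our assumptions. Let $A=e_1e_1^\top+\mu I$ with $d-1\ge\mu^{-2}$. Let $F(x,\xi)=\frac12x^\top(A+E)x$, where $E=\pm(e_1e_j^\top+e_je_1^\top)$ with a uniform sign and a uniform index $j\in\{2,\dots,d\}$. Then $\E E^2=e_1e_1^\top+(I-e_1e_1^\top)/(d-1)\preceq A^2$, so SGC holds with $\rho=2$. The average of $n$ sampled Hessians with distinct indices has smallest eigenvalue
\[
\mu+\tfrac12\big(1-\sqrt{1+4/n}\big)\le\mu-\tfrac1{2n}.
\]
It shows spurious negative curvature whenever $n<1/(2\mu)$.
\end{remark}

\begin{remark}
Theorem~\ref{th:second}a) needs no uniform bound on the Hessian variance, and $L_G$ enters it only through logarithms. Its proof uses Assumption~\ref{as:sample} only through the conclusion of Lemma~\ref{lm:growth}. So if only $f$ is assumed smooth, unbiasedness together with \eqref{eq:growth} is a sufficient Hessian-level condition of the kind sought in \cite{roy}.
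\end{remark}

\section{Summary}
For smooth sampled losses, the strong growth condition gives the deterministic rates $\ep^{-7/4}$ and $\ep^{-3/2}$ for finding local minimizers, at the cost of a factor $\rho$ and logarithms. With second-order oracles the resulting bound is tight up to those logarithms. It remains open whether the logarithmic dependence on $1/\ep$ can be removed, and whether the factors $\rho$ and $d$ in Theorem~\ref{th:first} are optimal.

\appendix
\section{Proof of Theorem~\ref{th:first}}\label{app:first}
The symbols $\lesssim$ and $\cO(\cdot)$ hide absolute constants that do not depend on $C_*$, and $C_*$ is chosen last. We use two consequences of this choice freely: $\iota$ exceeds any fixed constant, and $e^{-c\iota}\le(\delta/(2dN\kappa\iota))^k$ for any fixed $c,k>0$.

\medskip
\noindent\textbf{Preliminaries I: gradient estimates.}
Let $\Gamma(x)=\|\nabla f(x)\|+\ep_0$. Call an estimate $\hat g$ of $\nabla f(x)$ \emph{accurate} if $\|\hat g-\nabla f(x)\|\le\eta\Gamma(x)$. In that case $G=2(\|\hat g\|+\ep_0)$ satisfies
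\begin{equation}\label{eq:G}
\Gamma(x)\le2(1-\eta)\Gamma(x)\le G\le2(1+\eta)\Gamma(x).
\end{equation}

\begin{lemma}\label{lm:est}
In each case of Theorems~\ref{th:first} and \ref{th:second}, the following hold.
\begin{enumerate}[label=\alph*),noitemsep]
\item A gradient sample at $x$ can be written as $\cG(x)+\cR(x)$, where $\E\cG(x)=\nabla f(x)$, $\nn{\cG(x)}\le\sqrt{\bar\rho}\|\nabla f(x)\|$ and $\nn{\cR(x)}\le\beta$. Under Assumption~\ref{as:sample}, both \eqref{eq:ms} and Lemma~\ref{lm:growth} hold with the Jacobian $\nabla\cG$ in place of $\nabla^2F$ and with $\bar\rho$ in place of $\rho$.
\item $\Est(x)$ is accurate with probability at least $1-e^{-\iota/8}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Preliminaries II: the outer method.}
For a point $x$ and a shift $\mu$, write
\[
g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad A=H+\mu I,\qquad Q=\mu A^{-1}.
\]
Call $(x,\mu,B)$ \emph{admissible} if
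\begin{equation}\label{eq:adm}
\mu\ge\lambda,\qquad H\succeq-\tfrac\mu2I,\qquad \max\{\|g\|,\ep_0\}\le B\le\eta^2\mu^2/L_H .
\end{equation}
For an admissible triple and every $v$, we have
\begin{equation}\label{eq:facts}
\tfrac\mu2I\preceq A\preceq\kappa\mu I,\qquad\|Q\|\le2,\qquad \|Hv\|\le\|Av\|,\qquad \sqrt{8L_H\|g\|}\,\|v\|\le\|Av\|.
\end{equation}

\begin{definition}\label{def:valid}
A routine $\Solve$ is \emph{valid} if, for each admissible $(x,\mu,B)$, there is a random map $S$, determined by the randomness of one call, such that for all fixed $b,b'$ of norm at most $B$,
\begin{align}
\Pb\big(\Solve(x,\mu,b)\ne S(b)\big)&\le\eta,\tag{S0}\label{S0}\\
\nn{AS(b)-b+g}&\lesssim\eta B,\tag{S1}\label{S1}\\
\nn{\mu(S(b)-S(b'))-Q(b-b')}&\lesssim\eta\|b-b'\|+\tau B.\tag{S2}\label{S2}
\end{align}
\end{definition}

Nothing is required of the output for other inputs. The map $S$ is used only in the analysis. In the next two lemmas, $\Solve$ is valid and we fix a phase that starts with an accurate $\hat g$. A candidate is \emph{good} if it passes for every accurate value of $\hat g^+$.

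\begin{lemma}\label{lm:newton}
If $H\succeq-\frac{\mu_0}4I$ and $\|g\|\ge6\ep_0$, then for some $j\le\iota$ a Newton trial with $\mu=\mu_j$ yields a good candidate with probability at least $1/4$.
\end{lemma}

\begin{lemma}\label{lm:curv}
If $\lambda_{\min}(H)<-\mu_0/4$, then for some $j\le\iota$ a curvature trial with $\mu=\mu_j$ yields a good candidate with probability at least $1/4$.
\end{lemma}

These two lemmas reduce the problem to the construction of a valid solver.

\begin{lemma}\label{lm:outer}
Suppose $\Solve$ is valid and makes at most $W$ oracle calls whenever $\mu\ge\lambda$. Then Algorithm~\ref{alg:outer} makes $\tO(N(W+\bar\rho))$ calls, and returns an $\ep$-local-minimizer with probability at least $1-\delta$.
\end{lemma}

\noindent\textbf{Preliminaries III: the accelerated solver.}
We first treat a perturbed quadratic. Here $\E_t$ denotes expectation conditional on the history before step $t$.

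\begin{lemma}\label{lm:agd}
Let $\frac\mu2I\preceq A\preceq(L_G+\mu)I$. Run \eqref{eq:agd} from a deterministic point $v_0=z_0=y_0$, with $q_t=Ay_t+\zeta_t$. Suppose that, for constants $a_1,a_2\ge0$,
\[
\|\E_t\zeta_t\|\le\tfrac\mu{16}\|y_t\|+a_1,\qquad(\E_t\|\zeta_t\|^2)^{1/2}\le\tfrac1{16}\|Ay_t\|+a_2 .
\]
Put $a=a_1+\sqrt\theta a_2+e^{-\iota/4}\|Ay_0\|$. Then, for every $u>0$,
\[
\mu\nn{\bar y}\lesssim a,\qquad\nn{A\bar y}\lesssim\frac a{\sqrt\theta},\qquad\Pb\Big(\max_{t<2T}\mu\|y_t\|\ge u\Big)\lesssim\frac{\|Ay_0\|^2+\iota a^2}{u^2}.
\]
\end{lemma}

\begin{lemma}\label{lm:agdvalid}
Algorithm~\ref{alg:agd} is valid in each case of Theorem~\ref{th:first}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:first}]
For $\mu\ge\lambda$ we have $1/\theta\le2\sqrt\kappa$. Algorithm~\ref{alg:agd} uses $2Tn_1\lesssim\iota n_1/\theta$ gradient samples, each costing at most two calls. This is $\tO(\bar\rho\sqrt\kappa)$ in cases a) and b). In case c), it is $\tO(\rho/\theta+\rho\tau^{-2})=\tO(\rho(\sqrt\kappa+d))$. Now apply Lemmas~\ref{lm:outer} and \ref{lm:agdvalid}.
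\end{proof}

\subsection{Proofs of Lemmas related to the Outer Method}

\begin{proof}[Proof of Lemma~\ref{lm:est}]
a) With access to gradients, take $\cG=\nabla F$ and $\cR=0$. In the zeroth-order setting, take $\cG(x)=d\,e_je_j^\top\nabla F(x,\xi)$. For every vector $w$, we have $\E_j[d\,e_je_j^\top w]=w$ and $\E_j\|d\,e_je_j^\top w\|^2=d\|w\|^2$. Hence $\cG$ is unbiased and satisfies SGC and \eqref{eq:ms} with constant $\rho d$. The proof of Lemma~\ref{lm:growth} never uses that $\nabla F$ is a gradient field, so it applies to $\cG$.

To bound $\cR$, put $\varphi(t)=F(x+te_j,\xi)$. Then
\[
\varphi(\nu)-\varphi(-\nu)-2\nu\varphi'(0)=\int_0^\nu(\nu-t)\big(\varphi''(t)-\varphi''(-t)\big)\,dt,
\]
whose $L^2$ norm is at most $\sqrt\rho L_H\nu^3/3$ by \eqref{eq:ms}. Thus $\nn{\cR(x)}\le d\sqrt\rho L_H\nu^2/6\le\beta$.

b) Let $r=\eta\Gamma(x)/3$. Each average has $L^2$ error at most $\eta\|\nabla f(x)\|/6+\beta\le r/2$, so it is within $r$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are this close, except with probability $e^{-\iota/8}$. The selected ball then has radius at most $2r$ and contains one of these averages. Its center is therefore within $3r$ of $\nabla f(x)$.
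\end{proof}

We record two facts for the next three proofs. First, $G\ge2\ep_0$ implies $\mu_0\ge\lambda$, and hence $\mu_\iota\ge2L_G$. Second, if $\hat g$ and $\hat g^+$ are accurate, then
\begin{equation}\label{eq:U}
f(x+s)-f(x)\ \le\ U\ \le\ g^\top s+\tfrac12s^\top Hs+\eta(G+G^+)\|s\|+\tfrac{L_H}3\|s\|^3 .
\end{equation}
Indeed, by \eqref{eq:G} the two estimation errors are at most $\eta G$ and $\eta G^+$. The left inequality follows from the trapezoid rule for $t\mapsto\langle\nabla f(x+ts),s\rangle$ on $[0,1]$, whose error is at most $L_H\|s\|^3/12$. The right inequality follows from
\begin{equation}\label{eq:taylor}
\|\nabla f(x+s)-g-Hs\|\le L_H\|s\|^2/2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lm:newton}]
By \eqref{eq:G}, $\|g\|\le G\le3\|g\|$. Every triple $(x,\mu_j,G)$ is admissible. Define
\[
\psi_j=\mu_j\|(H+\mu_jI)^{-1}g\|/\|g\| .
\]
Then $\psi_j\le2$, $\psi_{j+1}\le2\psi_j$ and $\psi_\iota\ge2/3$. Take the smallest $j$ with $\psi_j\ge1/16$, and let $\mu=\mu_j$. If $j>0$, then $\psi_j<1/8$.

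By \eqref{S0}, \eqref{S1} and Markov's inequality, with probability at least $1/2$ the residual $r=As+g$ of the candidate satisfies $\|r\|\lesssim\eta\|g\|$. Assume this. Since $\mu s=Q(r-g)$ and $L_HG\le\eta^3\mu^2$,
\[
\mu\|s\|=(\psi_j+\cO(\eta))\|g\|,\qquad L_H\|s\|^2\lesssim\eta^3\|g\| .
\]
As $g+Hs=r-\mu s$, inequality \eqref{eq:taylor} gives $\|\nabla f(x+s)\|\le(\psi_j+\cO(\eta))\|g\|$. In particular, $G^+\lesssim\|g\|$. Moreover,
\[
g^\top s+\tfrac12s^\top Hs=r^\top s-\tfrac12s^\top As-\tfrac\mu2\|s\|^2\le\|r\|\|s\|-\tfrac\mu2\|s\|^2 .
\]
Substituting into \eqref{eq:U} gives
\[
U\le-\Big(\frac{\psi_j^2}2-\cO(\eta)\Big)\frac{\|g\|^2}\mu\le-\frac{\|g\|^2}{1000\mu}.
\]
If $j=0$, then $\|g\|^2/\mu\ge\eta^{3/2}G^{3/2}/(9\sqrt{L_H})\ge D/(9\eta)$, so test (i) passes. If $j>0$, then $\|\nabla f(x+s)\|\le\|g\|/6$, and so $\Gamma(x+s)\le\|g\|/3$. By \eqref{eq:G},
\[
G^+\le\tfrac23(1+\eta)\|g\|\le(1-\eta)\|g\|\le G/2,
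\]
so test (ii) passes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:curv}]
Let $\gamma=-\lambda_{\min}(H)\le L_G$, and let $u$ be a corresponding unit eigenvector. Choose $\mu=\mu_j$ with $\mu/4<\gamma\le\mu/2$. For $B=\eta^2\mu^2/L_H$ we have $\Gamma(x)\le G\le\eta B$, so $(x,\mu,B)$ is admissible. Also $Qu=\chi u$, where $\chi=\|Q\|\in(4/3,2]$.

Replace the calls to $\Solve$ by the associated independent maps $S_0,S_1,\dots$. By \eqref{S0}, this changes the trial with probability at most $\iota\eta=1/\iota$. We analyze the modified trial.

\emph{Step 1: a candidate is produced with probability at least $0.49$.}
Run a second copy $(b'_k)$ with the same maps, started from the reflection $b_0'=b_0-2\langle u,b_0\rangle u$. The two runs have the same law. Put $\hat b_k=b_k-b_k'$, so that $\hat b_0$ is parallel to $u$. A uniform unit vector $\omega$ satisfies $\Pb(|\langle u,\omega\rangle|\le t/\sqrt d)\le t$. Hence, with probability at least $0.99$,
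\[
\|\hat b_0\|\ge\frac{\eta B}{50\sqrt d},\qquad\text{that is,}\qquad\tau B\le50\eta\|\hat b_0\|.
\]
Condition on such a $b_0$. Let $I_k$ be the indicator that all iterates of both runs up to time $k$ have norm at most $B$, and define
\[
c_k=\frac{\nn{I_k(\hat b_k-\chi^k\hat b_0)}}{\chi^k\|\hat b_0\|},\qquad c_0=0.
\]
On the event $I_k=1$ we have
\[
\hat b_{k+1}-\chi^{k+1}\hat b_0=Q(\hat b_k-\chi^k\hat b_0)+(\hat b_{k+1}-Q\hat b_k).
\]
Apply \eqref{S2} to the last term, conditionally on the past, and use $I_{k+1}\le I_k$. This gives $c_{k+1}\le c_k+\cO(\eta)(1+c_k)$, and so $c_\iota\lesssim\iota\eta=1/\iota$.

If $I_\iota=1$, then $\|\hat b_\iota\|\le2B\le\frac12\chi^\iota\|\hat b_0\|$ by the choice of $\iota$. The conditional probability of $I_\iota=1$ is thus at most $4c_\iota^2\le0.01$. So with probability at least $0.98$, one of the two runs leaves the ball by time $\iota$. By symmetry, the first does so with probability at least $0.49$.

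\emph{Step 2: the candidate has negative curvature.}
For each executed step $l$ of the first run, let $r_l=AS_l(b_l)-b_l$, so that $b_{l+1}=Q(b_l+r_l)$. By \eqref{S1} and $\|g\|\le\eta B$, the conditional mean of $\|r_l\|$ is $\cO(\eta B)$. By Markov's inequality, with probability at least $0.99$,
\begin{equation}\label{eq:resid}
\|b_0\|+\sum_l\|r_l\|\lesssim\iota\eta B=B/\iota .
\end{equation}
Suppose that \eqref{eq:resid} holds and that the run first leaves the ball at time $k\le\iota$. The candidate $s=b_k/\mu$ satisfies
\begin{equation}\label{eq:unroll}
As=b_{k-1}+r_{k-1}=Q^{k-1}b_0+\sum_{l<k}Q^{k-1-l}r_l .
\end{equation}
The first equality gives $\|As\|\le2B$, and hence $B/\mu<\|s\|\le4B/\mu$.

Let $P$ be the spectral projector of $H$ for the interval $[-\mu/(2\iota),\infty)$. For $0\le l\le\iota$ we have $\|PQ^l\|\le(1-\frac1{2\iota})^{-\iota}\le2$. So \eqref{eq:resid} and \eqref{eq:unroll} give $\|APs\|\lesssim B/\iota$ and $\|Ps\|\lesssim B/(\iota\mu)$. Therefore
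\[
s^\top Hs\le\|Ps\|\|APs\|-\frac\mu{2\iota}\big(\|s\|^2-\|Ps\|^2\big)\le-\Big(\frac1{2\iota}-\cO(\eta)\Big)\frac{B^2}\mu .
\]

\emph{Step 3: the candidate passes.}
We have $L_H\|s\|^2\lesssim\eta^2B$ and $\|Hs\|\le2B$, so \eqref{eq:taylor} gives $G^+\lesssim B$. Every term on the right of \eqref{eq:U} other than $\frac12s^\top Hs$ is thus $\cO(\eta B^2/\mu)$. Since $\eta=\iota^{-2}$ and $B^2/\mu=\eta^4\mu^3/L_H^2\ge D/\eta^3$, we obtain
\[
U\le-\frac{B^2}{8\iota\mu}\le-D .
\]
The original trial therefore yields a good candidate with probability at least $0.49-0.01-1/\iota\ge1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:outer}]
A phase calls $\Solve$ $\cO(\iota^3)$ times, always with $\mu\ge\lambda$, and calls $\Est$ $\cO(\iota^2)$ times. This gives the bound on the number of oracle calls. By Lemma~\ref{lm:est} and a union bound, all estimates are accurate except with probability $\cO(\iota^{17}Ne^{-\iota/8})\le\delta/2$.

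Consider a phase that starts with an accurate $\hat g$. If neither Lemma~\ref{lm:newton} nor Lemma~\ref{lm:curv} applies, then $\|g\|<6\ep_0\le\ep$ and $H\succeq-\frac{\mu_0}4I$. In that case $G\le16\ep_0$ by \eqref{eq:G}, so $\mu_0\le4\lambda$ and $x$ is an $\ep$-local-minimizer. Consequently, if $x$ is not an $\ep$-local-minimizer, the phase lacks a good candidate with conditional probability at most $(3/4)^\iota$. The probability that this happens in some phase is at most $\delta/2$.

Outside these two failure events, step 4 can only return an $\ep$-local-minimizer. It remains to show that the algorithm returns in step 4 within the phase limit. By \eqref{eq:U}, $f$ never increases, and at most $\Delta/D$ moves pass test (i). Every iterate satisfies $\|\nabla f(x)\|^2\le2L_G\Delta\le2\kappa N\ep^2$. Hence $2\ep_0\le G\le2^\iota\ep_0$ throughout, and at most $\iota-1$ consecutive moves pass test (ii). The total number of moves is at most $\iota(1+\Delta/D)-1\le\iota^{15}N-1$, as required.
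\end{proof}

\subsection{Proofs of Lemmas related to the Accelerated Solver}

\begin{proof}[Proof of Lemma~\ref{lm:agd}]
Put $m=\mu/2$, so that $\theta^2=hm$. Let $\phi(y)=\frac12y^\top Ay$ and $V_t=\phi(v_t)+\frac m2\|z_t\|^2$. Fix a step, drop its index, and write $p=Ay$ and $w=(1-\theta)z+\theta y$. Since $h\|A\|\le1/2$,
\[
V^+\le\phi(y)+\tfrac m2\|w\|^2-\theta\langle w,q\rangle-h\langle p,q\rangle+\tfrac{3h}4\|q\|^2 .
\]
The definition of $y$ gives $\theta w=\theta y+(1-\theta)(y-v)$. By convexity and $A\succeq mI$,
\[
\theta\langle w,p\rangle\ge2\theta\phi(y)+(1-\theta)(\phi(y)-\phi(v)),\qquad\tfrac m2\|w\|^2\le(1-\theta)\tfrac m2\|z\|^2+\theta\phi(y).
\]
With $q=p+\zeta$, we also have
\[
-\langle p,q\rangle+\tfrac34\|q\|^2=-\tfrac14\|p\|^2+\tfrac12\langle p,\zeta\rangle+\tfrac34\|\zeta\|^2\le-\tfrac18\|p\|^2+\tfrac54\|\zeta\|^2 .
\]
Combining these inequalities gives
\[
V^+\le(1-\theta)V-\theta\langle w,\zeta\rangle-\tfrac h8\|p\|^2+\tfrac{5h}4\|\zeta\|^2 .
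\]
Both $y$ and $w$ are convex combinations of $v$ and $z$, so their norms are at most $\sqrt{2V/m}$. The hypotheses then imply
\[
|\langle w,\E_t\zeta\rangle|\le\frac V4+a_1\sqrt{\frac{2V}m}\le\frac V2+\frac{2a_1^2}m,\qquad\frac54\E_t\|\zeta\|^2\le\frac{\|p\|^2}{16}+3a_2^2 .
\]
Hence
\begin{equation}\label{eq:lyap}
\E_tV_{t+1}\le\Big(1-\frac\theta2\Big)V_t-\frac h{16}\|Ay_t\|^2+\frac{3\theta a^2}m .
\end{equation}

We have $V_0\le\|Ay_0\|^2/m$ and $(1-\theta/2)^T\le e^{-\iota/2}$, so $\E V_t\le7a^2/m$ for $t\ge T$. Since $\mu^2\|y_t\|^2\le8mV_t$, the first claim follows. Summing \eqref{eq:lyap} over $T\le t<2T$ gives
\[
\frac1T\sum_{t=T}^{2T-1}\E\|Ay_t\|^2\le\frac{16}h\Big(\frac{7a^2}{mT}+\frac{3\theta a^2}m\Big)\le\frac{160a^2}\theta,
\]
and Jensen's inequality yields the second claim. Finally, $V_t+3(2T-t)\theta a^2/m$ is a nonnegative supermartingale for $t\le2T$. The maximal inequality and $\theta T\le2\iota$ yield the third claim.
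\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:agdvalid}]
Fix an admissible $(x,\mu,B)$, and put $\sigma=\sqrt{\bar\rho/n_1}\le\eta$. Since $\theta\ge1/(2\sqrt\kappa)$ and $B\ge\ep_0$,
\begin{equation}\label{eq:tiny}
\beta+e^{-\iota/4}B\lesssim\sqrt\theta\,\tau B .
\end{equation}

\emph{Step 1: the map $S$.}
Let $\Pi$ be the projection onto the ball of radius $R=B/(\eta\mu)$ about the origin. Note that $L_HR\le\eta\mu$. Define
\[
\cN(y)=\nabla f(x+\Pi y)-g-H\Pi y .
\]
This map is $\eta\mu$-Lipschitz and vanishes at $0$. Let $E=\nabla\cG(x)-H$ in cases a) and b), and let $E=0$ in case c). Define the mean-zero field
\[
Z(y)=\cG(x+\Pi y)-\nabla f(x+\Pi y)+E(y-\Pi y).
\]
Let $S(b)$ be the output of Algorithm~\ref{alg:agd} when each gradient sample at $x+y$ is replaced by
\[
g+Hy+\cN(y)+Z(y)+\cR(x+\Pi y).
\]
This equals the true sample when $\|y\|\le R$. So $S(b)=\Solve(x,\mu,b)$ whenever all iterates $y_t$ of the modified run lie in the ball.

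\emph{Step 2: noise bounds.}
In cases a) and b), Lemma~\ref{lm:est}a) and \eqref{eq:facts} give $\nn{Ev}\le2\sqrt{\bar\rho}\|Av\|$. On the ball, the Jacobian of $Z(y)-Ey$ is
\[
\big(\nabla\cG(x+y)-\nabla\cG(x)\big)-\big(\nabla^2f(x+y)-H\big).
\]
Moreover, $Z(y)-Ey$ depends on $y$ only through $\Pi y$. By \eqref{eq:ms}, it is therefore $2\sqrt{\bar\rho}\,\eta\mu$-Lipschitz as a map from $\R^d$ to $L^2$. Thus
\begin{equation}\label{eq:Zdiff}
\nn{Z(y)-Z(y')}\le3\sqrt{\bar\rho}\,\|A(y-y')\|\qquad\text{in cases a) and b)}.
\end{equation}
In all three cases,
\begin{equation}\label{eq:Z}
\nn{Z(y)}\le\sqrt{\bar\rho}\,(B+3\|Ay\|).
\end{equation}
In cases a) and b), this follows from \eqref{eq:Zdiff} and SGC at $x$. In case c), it follows from SGC at $x+\Pi y$ and the bound $\|\nabla f(x+\Pi y)\|\le B+\|Hy\|+\eta\mu\|y\|$. The latter holds because $\Pi y=cy$ for some $c\in[0,1]$.

\emph{Step 3: the target point.}
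The map $y\mapsto A^{-1}(b-g-\cN(y))$ is a $2\eta$-contraction. So there is a unique $y^*=y^*(b)$ with $Ay^*+\cN(y^*)=b-g$. Write $\hat y^*=y^*(b)-y^*(b')$. Using $\|\cN(y)-\cN(y')\|\le2\eta\|A(y-y')\|$, we get
\begin{align}
\|Ay^*\|&\le3B,&\|Ay^*-b+g\|&\le6\eta B,\label{eq:fp1}\\
\|A\hat y^*\|&\le2\|b-b'\|,&\|\mu\hat y^*-Q(b-b')\|&\le8\eta\|b-b'\|.\label{eq:fp2}
\end{align}

\emph{Step 4: \eqref{S0} and \eqref{S1}.}
Subtracting $y^*$ from $v_t,y_t,z_t$ preserves the form of \eqref{eq:agd}. In the modified run, $q_t=A(y_t-y^*)+\zeta_t$ with
\[
\zeta_t=\cN(y_t)-\cN(y^*)+\bar Z_t(y_t)+\bar\cR_t(x+\Pi y_t),
\]
where bars denote batch averages. By \eqref{eq:Z} and \eqref{eq:fp1},
\[
\|\E_t\zeta_t\|\le\eta\mu\|y_t-y^*\|+\beta,\qquad(\E_t\|\zeta_t\|^2)^{1/2}\le5\eta\|A(y_t-y^*)\|+\beta+10\sigma B .
\]
So Lemma~\ref{lm:agd} applies, with $a\lesssim\sqrt\theta(\sigma+\tau)B$ by \eqref{eq:tiny}. It gives
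\begin{equation}\label{eq:single}
\nn{A(S(b)-y^*)}\lesssim\eta B,\qquad\mu\nn{S(b)-y^*}\lesssim(\sqrt\theta\sigma+\tau)B .
\end{equation}
The first bound and \eqref{eq:fp1} prove \eqref{S1}. Since $\mu\|y^*\|\le6B$, leaving the ball requires $\mu\|y_t-y^*\|\ge B/(2\eta)$. By Lemma~\ref{lm:agd}, this has probability $\cO(\eta^2)\le\eta$, which proves \eqref{S0}.

\emph{Step 5: \eqref{S2}.}
In case c), we have $\sqrt\theta\sigma\le\tau$. Then \eqref{S2} follows from \eqref{eq:fp2} and the second bound in \eqref{eq:single}, applied to $b$ and to $b'$.

In cases a) and b), consider the modified runs for $b$ and $b'$ with the same samples. Their centered difference $\hat y_t=y_t-y_t'-\hat y^*$ again follows \eqref{eq:agd}. It starts from $-\hat y^*$ and has perturbation $\hat\zeta_t=\zeta_t-\zeta_t'$. Pair $\cN(y_t)$ with $\cN(y_t')$, and $\cN(y^*(b))$ with $\cN(y^*(b'))$. Together with \eqref{eq:Zdiff}, this gives
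\begin{align*}
\|\E_t\hat\zeta_t\|&\le\eta\mu\big(\|\hat y_t\|+2\|\hat y^*\|\big)+2\beta,\\
(\E_t\|\hat\zeta_t\|^2)^{1/2}&\le\eta\mu\big(\|\hat y_t\|+2\|\hat y^*\|\big)+2\beta+3\sigma\big(\|A\hat y_t\|+\|A\hat y^*\|\big).
\end{align*}
By \eqref{eq:tiny} and \eqref{eq:fp2}, Lemma~\ref{lm:agd} applies with $a\lesssim\eta\|b-b'\|+\tau B$. Hence
\[
\mu\nn{S(b)-S(b')-\hat y^*}\lesssim\eta\|b-b'\|+\tau B,
\]
and \eqref{eq:fp2} completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{th:second} and \ref{th:lower}}\label{app:second}
The first lemma concerns linear systems only. It involves neither the dimension nor any bound on the operator norm of the noise.

\begin{lemma}\label{lm:ladder}
Let $A$ be real symmetric with $\frac\mu2I\preceq A\preceq\kappa\mu I$. Let $\eta\in(0,1]$, $\alpha_k=2^k\eta\mu$, and let $K\ge1$ be an integer with $2^K\ge\kappa/\eta^2$. Suppose $A_0,\dots,A_{K-1}$ are independent real symmetric random matrices such that
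\begin{equation}\label{eq:mult}
\nn{(A_k-A)v}\le\frac\eta K\|Av\|\qquad\text{for each fixed }v\in\R^d .
\end{equation}
Define the random real matrix $M$ by $Mw_0=\operatorname{Re}(w_K/(\im\alpha_K))$ for $w_0\in\R^d$, where $w_k$ follows \eqref{eq:ladder}. Then every fixed $w_0\in\R^d$ satisfies
\[
\nn{AMw_0-w_0}\le7\eta\|w_0\| .
\]
\end{lemma}

\begin{lemma}\label{lm:laddervalid}
Under Assumptions~\ref{as:f}--\ref{as:sample}, Algorithm~\ref{alg:ladder} is valid in both the second-order and the zeroth-order setting.
\end{lemma}

For the lower bound we use the following result of Carmon, Duchi, Hinder and Sidford.

\begin{lemma}[{\cite[Theorem 2 with $p=2$, and the construction in Section 5]{cdhs}}]\label{lm:cdhs}
There are absolute constants $c_1,C_1>0$ with the following property. For every randomized algorithm with exact access to all derivatives, there is a smooth function $f$, in dimension polynomial in $N$, that satisfies Assumption~\ref{as:f} with $x_0=0$ and $L_G=C_1\sqrt{L_H\ep}$. For this $f$, if the first $t$ queries include a point with $\|\nabla f\|\le\ep$ with probability at least $1/2$, then $t\ge c_1\Delta\sqrt{L_H}\ep^{-3/2}$.
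\end{lemma}

The value of $L_G$ comes from the form of their instance. It is $cL_Hr^3\hat f(x/r)$, where $c$ is an absolute constant, $r\asymp\sqrt{\ep/L_H}$, and the gradient and Hessian of $\hat f$ have absolute Lipschitz constants.

\begin{proof}[Proof of Theorem~\ref{th:second}]
Algorithm~\ref{alg:ladder} uses $n_1=\tO(\bar\rho)$ gradient samples and $\iota n_2=\tO(\rho)$ Hessian samples. This costs $\tO(\rho)$ calls in the second-order setting, and $\tO(\rho d^2)$ calls in the zeroth-order setting. Now apply Lemmas~\ref{lm:outer} and \ref{lm:laddervalid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We hide the objective behind a Bernoulli variable, a device also used in \cite{arjevani}. For any $f$ satisfying Assumption~\ref{as:f}, let $F(x,\xi)=\rho\xi f(x)$ with $\xi\sim\mathrm{Bernoulli}(1/\rho)$. Since $\E[\rho\xi]=1$ and $\E[(\rho\xi)^2]=\rho$, Assumptions~\ref{as:sgc} and \ref{as:sample} hold.

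An algorithm with exact access to $f$ can simulate the given stochastic algorithm. It draws each $\xi$ itself, queries $f$ only when $\xi=1$, and makes one last query at the output point. By Markov's inequality, it makes at most $4n/\rho+1$ queries with probability at least $3/4$. So with probability at least $1/2$, it queries a point with $\|\nabla f\|\le\ep$ within that budget. For $C\ge C_1$, Lemma~\ref{lm:cdhs} gives
\[
4n/\rho+1\ge c_1\Delta\sqrt{L_H}\,\ep^{-3/2}.
\]
The theorem follows with $C=\max\{C_1,2/c_1\}$ and $c=c_1/8$.
\end{proof}

\subsection{Proofs of Lemmas related to the Chain of Resolvents}

\begin{proof}[Proof of Lemma~\ref{lm:ladder}]
Put $E_k=A_k-A$ and $u_k=(A+\im\alpha_kI)^{-1}w_k$. Without noise, $u_k$ would be constant by \eqref{eq:telescope}. We bound its drift. Since $w_k=(A_k+\im\alpha_kI)u_k-E_ku_k$ and $\alpha_{k+1}=2\alpha_k$, the update \eqref{eq:ladder} reads
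\[
w_{k+1}=(A+\im\alpha_{k+1}I)u_k-\im\alpha_k(A_k+\im\alpha_kI)^{-1}E_ku_k .
\]
Consequently,
\begin{equation}\label{eq:drift}
A(u_{k+1}-u_k)=-\big[A(A+\im\alpha_{k+1}I)^{-1}\big]\big[\im\alpha_k(A_k+\im\alpha_kI)^{-1}\big]E_ku_k .
\end{equation}
Because $A$ and $A_k$ are real symmetric, both bracketed matrices have norm at most one, for every realization of $A_k$.

Inequality \eqref{eq:mult} extends to complex vectors by separating real and imaginary parts. Moreover, $u_k$ depends only on $A_0,\dots,A_{k-1}$, so it is independent of $E_k$. Hence \eqref{eq:drift} gives
\[
\nn{A(u_{k+1}-u_k)}\le\nn{E_ku_k}\le\frac\eta K\nn{Au_k}.
\]
As $\|Au_0\|\le\|w_0\|$, it follows that
\[
\nn{A(u_K-u_0)}\le(e^\eta-1)\|w_0\|\le2\eta\|w_0\|,\qquad\nn{Au_K}\le3\|w_0\| .
\]
At the two ends of the chain we have
\[
\|Au_0-w_0\|=\alpha_0\|u_0\|\le2\eta\|w_0\|,\qquad\nn{A\Big(\frac{w_K}{\im\alpha_K}-u_K\Big)}=\frac{\nn{A^2u_K}}{\alpha_K}\le3\eta\|w_0\|,
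\]
where the last step uses $\alpha_K\ge\|A\|/\eta$. The three errors add up to $7\eta\|w_0\|$. Since $A$ and $w_0$ are real, taking real parts cannot increase the residual.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:laddervalid}]
Fix an admissible $(x,\mu,B)$. We apply Lemma~\ref{lm:ladder} with $K=\iota$, which satisfies $2^K\ge\kappa/\eta^2$. By Lemma~\ref{lm:growth} and \eqref{eq:facts}, the vector $(\nabla^2F(x,\xi)-H)v$ has mean zero and $L^2$ norm at most $2\sqrt\rho\|Av\|$. So in the second-order setting,
\[
\nn{(A_k-A)v}\le2\sqrt{\rho/n_2}\,\|Av\|\le\frac\eta{2\iota}\|Av\| .
\]
In the zeroth-order setting, entry $(j,l)$ of a Hessian sample equals
\[
\int_0^1\!\!\int_0^1e_j^\top\nabla^2F\big(x+\nu'(te_j+t'e_l),\xi\big)e_l\,dt\,dt' .
\]
By \eqref{eq:ms}, it differs from the corresponding entry of $\nabla^2F(x,\xi)$ by at most $2\sqrt\rho L_H\nu'$ in $L^2$. Bounding the operator norm by the Frobenius norm, this adds at most $2d\sqrt\rho L_H\nu'\|v\|\le\frac\eta{2\iota}\|Av\|$ to the error. So \eqref{eq:mult} holds in both settings.

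Let $S(b)=M(b-\tilde g)$. This is exactly the output of Algorithm~\ref{alg:ladder}, so \eqref{S0} holds. By Lemma~\ref{lm:est}a), $\nn{\tilde g-g}\le\eta\|g\|+\beta\le2\eta B$. Since $\tilde g$ is independent of $M$, Lemma~\ref{lm:ladder} gives
\[
\nn{AS(b)-b+g}\le7\eta\nn{b-\tilde g}+\nn{\tilde g-g}\lesssim\eta B,
\]
which is \eqref{S1}. Finally,
\[
\nn{\mu(S(b)-S(b'))-Q(b-b')}=\nn{Q(AM-I)(b-b')}\le14\eta\|b-b'\|,
\]
which gives \eqref{S2}.
\end{proof}

\end{document}
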